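\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KS}{\operatorname{dist_{K}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gram}{Gram}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title[Random simplices in $\ell_p$-balls, uniformly in $p$]{Asymptotic normality for random pinned simplices in $\ell_p$-balls, uniformly in $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For each fixed $p>0$, the log-volume of the simplex spanned by the origin and $n$ independent uniform points of the $n$-dimensional $\ell_p$-ball is known to be asymptotically normal. We prove that, after standardization by mean and variance, the convergence is uniform over all $0<p<\infty$. The same holds for the cone measure, for a family of radial measures containing both, and for the associated random convex bodies. As $p$ decreases with $n$, the variance passes through four regimes. We find its asymptotic equivalent when $\lim p\ln n>2-\ln 3$, and show that it is $n^{1+o(1)}/p$ when $\lim p\ln n\le 2-\ln3$. The limit $p\to0$ yields a central limit theorem for the random assignment problem with Gaussian costs.
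\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Motivation}

Alonso-Guti\'errez, Besau, Grote, Kabluchko, Reitzner, Th\"ale, Vritsiou and Werner \cite{Source} proved a central limit theorem for the log-volume of a random pinned simplex in the $\ell_p$-ball $B_p^n$. Their theorem includes the non-convex balls with $0<p<1$, and the scale of the fluctuations is $\sqrt{\frac12\ln n}$, however small the fixed number $p$ is. The geometry, on the other hand, degenerates as $p\to0$. The coordinates of a random point spread over many orders of magnitude, until a few of them carry its Euclidean length. So we ask: \emph{how small can $p$ be, in terms of $n$, before asymptotic normality breaks down?}

The answer is that it never breaks down. The normalization of \cite{Source} fails when $p$ is of order $1/\ln\ln n$, and the variance becomes a power of $n$ when $p$ is of order $1/\ln n$. But the limit is Gaussian along every sequence $p=p_n$.

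As in \cite{Source}, the problem reduces to a determinant with independent entries. Following Girko \cite{Girko}, the central limit theorem for such determinants was established by Nguyen and Vu \cite{NV} for subexponential tails, and by Bao, Pan and Zhou \cite{BPZ} for bounded fourth moments. The closest work is that of Liu, Shao, Shi and Xu \cite{LSSX}. They obtain asymptotic normality for standardized entries $\xi$ with bounded densities and bounded $\E[\xi^4/\ln^\alpha(e+|\xi|)]$, for any fixed $\alpha\geq0$. They also show that first the classical centering and then the classical scale can fail; the thresholds $\sqrt{\ln n}$ and $\ln n$ for the fourth moment, which we meet below, appear in their work. Their moment conditions allow fluctuations of at most polylogarithmic size, and for $\ell_p$-balls they keep $p$ away from zero. For related results on Gaussian, beta and elliptical simplices and on sample correlation matrices see \cite{GKT,GHT,LLXZ}.

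Uniformity in $p$ requires a different method, since for small $p$ the entries behave like variables of infinite variance and, in the end, the determinant is governed by the largest of its $n!$ terms.

\subsection{Main results: asymptotic normality}

We use the model of \cite{Source}. For $0<p<\infty$ let $\xi$ have density proportional to $e^{-|t|^p/a}$, where $a=(\Gamma(1/p)/\Gamma(3/p))^{p/2}$, so that $\E\xi^2=1$. Let $G_1,\dots,G_n\in\R^n$ have coordinates distributed as $\xi$. Let $Q_1,\dots,Q_n$ be gamma distributed with shape $m\ge0$ and rate $1/a$, with $Q_i=0$ if $m=0$. All these variables are independent. Put
\[
X_i:=\frac{G_i}{(\|G_i\|_p^p+Q_i)^{1/p}}\in B_p^n .
\]
For $m=0$ this gives the cone measure and for $m=1$ the uniform distribution \cite{BGMN}. For a convex body $K\subset\R^n$ let
\[
\Xi_n(K):=\Big\{\sum_{i=1}^ny_iX_i:y\in K\Big\},\qquad \Lambda_n:=\ln\vol_n(\Xi_n(K)).
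\]
If $K$ is the standard simplex, then $\Xi_n(K)$ is the pinned simplex $\conv\{0,X_1,\dots,X_n\}$. We write $Z$ for a standard Gaussian variable and $\KS$ for the Kolmogorov distance.

\begin{thm}[Uniform CLT]\label{thm:clt}
With the supremum taken over all $0<p<\infty$, all $m\ge0$ and all convex bodies $K\subset\R^n$,
\[
\sup_{p,m,K}\ \KS\Big(\frac{\Lambda_n-\E\Lambda_n}{\sqrt{\Var\Lambda_n}},Z\Big)\longrightarrow0,\qquad\text{as }n\to\infty .
\]
\end{thm}

The endpoint $p\to0$ is a problem of combinatorial optimization.

\begin{cor}[Gaussian assignment problem]\label{cor:assign}
Let $g_{ij}$ be independent standard Gaussian variables, and let $M_n:=\max_\sigma\sum_{i=1}^ng_{i\sigma(i)}$, where $\sigma$ runs over all permutations. Then $(M_n-\E M_n)/\sqrt{\Var M_n}\overset{d}{\longrightarrow}Z$.
\end{cor}

The variable $M_n$ was studied by Mordant and Segers \cite{MS}, and Cao \cite{Cao} proved central limit theorems for sparse matching problems. We record the corollary as a by-product and make no claim of priority for it.

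\subsection{Main results: the variance}

Put $\beta:=5^5/3^6$. By Stirling's formula,
\[
\kappa(p):=\E\xi^4=\frac{\Gamma(1/p)\Gamma(5/p)}{\Gamma(3/p)^2}\sim\frac3{\sqrt5}\,\beta^{1/p},\qquad\text{as }p\to0 .
\]
Define $\lambda_1:=2-\ln3\approx0.901$ and $\lambda_2:=2-\ln\frac{27}{25}\approx1.923$, as well as
\[
x_\lambda:=\sqrt{27e^{\lambda-2}},\qquad \theta(\lambda):=2-\frac{x_\lambda-1-\ln x_\lambda}{\lambda}.
\]
Thus $x_{\lambda_1}=3$, $x_{\lambda_2}=5$ and $\theta(\lambda_1)=1$.

\begin{thm}[Regimes of the variance]\label{thm:var}
Let $p$, $m$ and $K$ depend on $n$, and suppose that $p\ln n\to\lambda\in[0,\infty]$.
\begin{enumerate}
\item[i)] If $\lambda>\lambda_1$, then
\[
\Var\Lambda_n\sim\frac12\ln n+\frac{n^2}4\,\E\ln^2\Big(1+\frac{\xi^2}n\Big).
\]
This is equivalent to $\frac12\ln n+\frac14\kappa(p)$ if $\lambda>\lambda_2$, and equals $n^{\theta(\lambda)+o(1)}$ if $\lambda\le\lambda_2$.
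\item[ii)] If $\lambda\le\lambda_1$, then $\Var\Lambda_n=n^{1+o(1)}/p$.
\end{enumerate}
\end{thm}

Table \ref{table} summarizes the theorem. The value $\lambda_1$ is the freezing point of the sum $\|G_1\|_2^2$, viewed as a random energy model in the sense of Derrida \cite{Derrida}. We do not identify the factor $n^{o(1)}$ in part ii).

\begin{table}[t]
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|}
\hline
range of $p$ & $\Var\Lambda_n$\\
\hline\hline
$\liminf p\ln\ln n>\ln\beta$ & $\sim\frac12\ln n$\\
\hline
$\limsup p\ln\ln n<\ln\beta$ and $\lambda>\lambda_2$ & $\sim\frac{3}{4\sqrt5}\beta^{1/p}$\\
\hline
$\lambda_1<\lambda\le\lambda_2$ & $n^{\theta(\lambda)+o(1)}$\\
\hline
$0\le\lambda\le\lambda_1$ & $n^{1+o(1)}/p$\\
\hline
\end{tabular}
\vspace{2mm}
\caption{The variance of the log-volume, with $\lambda=\lim p\ln n$.}\label{table}
\end{table}

We also obtain the exact range of validity of \cite[Theorem 1.3]{Source}.

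\begin{cor}[The classical normalization]\label{cor:classical}
Let $p$, $m$ and $K$ depend on $n$. Then
\[
\frac{\Lambda_n-\ln\vol_n(K)-\frac12\ln(n-1)!+\frac np\ln(a(m+\frac np))}{\sqrt{\frac12\ln n}}\overset{d}{\longrightarrow}Z
\]
holds if and only if $\beta^{1/p}=o(\sqrt{\ln n})$.
\end{cor}

\subsection{Plan of the paper}

Section \ref{sec:red} reduces the two theorems to two propositions on determinants. Section \ref{sec:small} treats $\lambda\le\lambda_1$ and contains the main idea. The expected log-determinant is a concave function of the law of the rows. After an averaging over signs, which changes it very little, it is also semiconvex. So its derivative is stable under perturbations, and this derivative is exactly the increment of the Doob martingale. Section \ref{sec:large} treats $\lambda>\lambda_1$ by Girko's method of perpendiculars, as in \cite{BPZ,NV}. The corollaries are proved in Section \ref{sec:cor}.

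\section{Proof of Theorem \ref{thm:clt} and Theorem \ref{thm:var}}\label{sec:red}

Throughout, $n$ is large, and $c,C>0$ are constants that do not depend on $n$ or $p$.

\subsection{Reduction to determinants}

Let $f:=\ln\det(G_1,\dots,G_n)^2$, where we regard the $G_i$ as rows. Put
\[
q:=n\,\E\ln^2\Big(1+\frac{\xi^2}n\Big),\qquad \tau:=n\,\E\min\Big\{\frac{\xi^2}n,\frac{\xi^4}{n^2}\Big\},\qquad s_n^2:=2\ln n+nq .
\]

\begin{prop}\label{prop:small}
If $p\ln n\to\lambda\in[0,\lambda_1]$, then $\Var f=n^{1+o(1)}/p$ and $(f-\E f)/\sqrt{\Var f}\overset{d}{\longrightarrow}Z$.
\end{prop}

\begin{prop}\label{prop:large}
If $p\ln n\to\lambda\in(\lambda_1,\infty]$, then $\Var f\sim s_n^2$ and $(f-\E f)/s_n\overset{d}{\longrightarrow}Z$.
\end{prop}

We can write $\xi^2=(aW)^{2/p}$, where $W$ is gamma distributed with shape $1/p$ and rate one. In particular, $\E|\xi|^r\le C_r^{1+1/p}$ for each $r>0$.

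\begin{lemma}\label{lem:laplace}
Let $p\ln n\to\lambda>\lambda_1$. Then $nq\sim\kappa(p)$ if $\lambda>\lambda_2$, and $nq=n^{\theta(\lambda)+o(1)}$ otherwise. Moreover, for some fixed $\gamma>0$,
\[
\frac1{4n}\le\tau\le n^{-30\gamma},\qquad q\le\tau\le n^{o(1)}q,\qquad n\tau=o(s_n^4),\qquad \frac1p=o(s_n^2).
\]
\end{lemma}

\begin{proof}
Since $\E[\xi^2;\xi^2>\frac12]\ge\frac12$, we have $\tau\ge1/(4n)$. With $t=\xi^2/n$,
\[
c\min\{1,t^2\}\le\ln^2(1+t)\le\min\{t,t^2\}.
\]
Let $\lambda<\infty$. By Stirling's formula, $t=(pW/x_\lambda)^{2/p}n^{o(1)}$, and $pW$ has density $n^{o(1)}x^{-1}e^{-(x-1-\ln x)/p}$. We evaluate the expectations of the two outer terms by Laplace's method. As $x_\lambda>3$, the maximum lies at $\min\{x_\lambda,5\}$ for both. Hence $nq$ and $n\tau$ are both $n^{\theta+o(1)}$, with $\theta=\theta(\lambda)$ for $\lambda\le\lambda_2$ and $\theta=(\ln\beta)/\lambda$ for $\lambda>\lambda_2$. In both cases $0<\theta<1$. In the first case this follows from $3<x_\lambda\le5$ and
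\[
\lambda\theta=5\ln x_\lambda-x_\lambda+5-6\ln3,\qquad \lambda(1-\theta)=x_\lambda-3-3\ln(x_\lambda/3).
\]

If $\lambda>\lambda_2$, then $t\to0$ in probability under the law biased by $\xi^4$. For $\lambda<\infty$ this holds because $pW\to5<x_\lambda$ under that law, and for $\lambda=\infty$ because $\E\xi^6=n^{o(1)}$. Thus $nq\sim n\tau\sim\kappa(p)$. For $\lambda=\infty$ we also have $\kappa(p)=n^{o(1)}$ and $1/p=o(\ln n)$. All claims follow.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:clt} and \ref{thm:var}]
As in \cite{Source},
\[
\Lambda_n=\ln\vol_n(K)+\frac12f-A_n,\qquad A_n:=\frac1p\sum_{i=1}^n\ln(\|G_i\|_p^p+Q_i).
\]
The variables $\|G_i\|_p^p+Q_i$ are gamma distributed with shape $m+n/p$. The digamma function satisfies $|\psi(x)-\ln x|\le1/x$ and $\psi'(x)\le1/x+1/x^2$, so
\begin{equation}\label{eq:radial}
\Big|\E A_n-\frac np\ln\Big(a\Big(m+\frac np\Big)\Big)\Big|\le1,\qquad \Var A_n\le\frac1p+\frac1n .
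\end{equation}
If $p\ln n$ converges in $[0,\infty]$, the two propositions and Lemma \ref{lem:laplace} give $\Var A_n=o(\Var f)$. This proves Theorem \ref{thm:var} and the asymptotic normality of $\Lambda_n$. All our arguments apply along subsequences, and every sequence of parameters has a subsequence on which $p\ln n$ converges. Theorem \ref{thm:clt} follows, and so does the same uniform statement for $f$.
\end{proof}

\subsection{Two tools}

We use the martingale central limit theorem in the following form \cite[Corollary 3.1]{HH}. If the sum of the conditional variances is $(1+o(1))s^2$ in probability, and the sum of the fourth moments of the increments is $o(s^4)$, then the centered martingale divided by $s$ converges in distribution to $Z$.

Next, $\zeta:=\ln\xi^2$ has a log-concave density $\rho$, and
\[
L^2:=\Var\zeta=4p^{-2}\psi'(1/p)\in[2+4/p,\ 4+4/p].
\]
Like every log-concave variable of variance $L^2$, it satisfies (see \cite{Bobkov,LV})
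\begin{equation}\label{eq:lc}
\begin{gathered}
\rho\le1/L,\qquad \Pro(|\zeta-\E\zeta|>sL)\le Ce^{-cs},\\
\min\{\Pro(\zeta<y),\Pro(\zeta>y)\}\le CL\rho(y).
\end{gathered}
\end{equation}
Let $\mu$ be the law of $G_1$. For a matrix $N$ put $D_N(x):=\sum_jN_{jj}x_j^2$.

\begin{lemma}\label{lem:apriori}
Let $N\ne0$ be positive semidefinite, $x\sim\mu$ and $s>0$. With probability at least $1-e^{-s}$,
\[
\Big|\ln\frac{x^TNx}{D_N(x)}\Big|\le C(\ln n+s),\qquad \Big|\ln\frac{D_N(x)}{\tr N}-\E\zeta\Big|\le CL(\ln n+s).
\]
\end{lemma}

\begin{proof}
The second logarithm lies between $\min_j\ln x_j^2$ and $\max_j\ln x_j^2$, so \eqref{eq:lc} applies. By the Cauchy--Schwarz inequality, $x^TNx\le nD_N(x)$ and, whenever $N_{jj}>0$,
\[
x^TNx\ge(Nx)_j^2/N_{jj}=N_{jj}x_j^2(1+b_j/x_j)^2,
\]
with $b_j$ independent of $x_j$. As $\rho\le1$, we have $\Pro(|1+b_j/x_j|\le t)\le Ct$. Hence $x^TNx\ge t^2D_N(x)/n$ with probability at least $1-Cnt$.
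\end{proof}

\section{Proof of Proposition \ref{prop:small}}\label{sec:small}

Here $p\le1$. Rescaling $\xi$ only shifts $f$ by a constant, so in this section we assume $\E\zeta=0$ instead of $\E\xi^2=1$.

\subsection{Concavity in the law of the rows}

Let $V\subset\R^n$ be a subspace of dimension $d$ with orthogonal projection $P_V$, and write $\Gram$ for the Gram determinant. For a probability measure $\nu$ with bounded density with respect to $\mu$, define
\[
f_V(x_1,\dots,x_d):=\ln\Gram(P_Vx_1,\dots,P_Vx_d),\qquad \Phi_V(\nu):=\frac1d\,\E_\nu f_V,
\]
where under $\E_\nu$ the rows $x_i$ are independent with law $\nu$. Let
\[
\phi_V(x):=\E_\mu f_V(x,x_2,\dots,x_d)-\E_\mu f_V .
\]
The derivative of $t\mapsto\Phi_V((1-t)\mu+t\nu)$ at $t=0$ is $\int\phi_V\,d\nu$. If $V_d$ is the orthogonal complement of $G_1,\dots,G_{n-d}$, then the Doob martingale decomposition of $f$ is
\begin{equation}\label{eq:doob}
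f-\E f=\sum_{d=1}^n\phi_{V_d}(G_{n-d+1}).
\end{equation}
The function $f_V$ depends on $x_1$ only through a summand $\ln\langle u,x_1\rangle^2$, where the unit vector $u$ is determined by the other rows. So Lemma \ref{lem:apriori} gives, with norms taken with respect to $\mu$,
\begin{equation}\label{eq:four}
\|\phi_V\|_4\le CL\ln n .
\end{equation}

The first lemma rests on the classical positivity of the logarithmic energy.

\begin{lemma}\label{lem:concave}
The functional $\Phi_V$ is concave.
\end{lemma}

\begin{proof}
Let $d\geq2$, and let $h$ be bounded with $\int h\,d\mu=0$. The second derivative at $\nu$ in the direction $h\mu$ is
\[
(d-1)\,\E_\nu\iint f_V(x_1,x_2,x_3,\dots,x_d)\,h(x_1)h(x_2)\,d\mu(x_1)\,d\mu(x_2).
\]
Fix $x_3,\dots,x_d$. Let $(r_i,\alpha_i)$ be polar coordinates of the projection of $x_i$ onto the plane in $V$ orthogonal to them. Then
\[
f_V=\text{const}+\ln r_1^2+\ln r_2^2+2\ln\big|1-e^{2\mathrm i(\alpha_1-\alpha_2)}\big|,
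\]
and only the last term contributes. For $r<1$, the kernel
\[
\ln\big|1-re^{2\mathrm i(\alpha_1-\alpha_2)}\big|=-\sum_{k\ge1}\frac{r^k}k\cos 2k(\alpha_1-\alpha_2)
\]
is negative semidefinite. Now let $r\uparrow1$. Dominated convergence applies by Lemma \ref{lem:apriori} and the inequality $|1-rz|\ge\sqrt r\,|1-z|$ for $|z|=1$.
\end{proof}

\subsection{Averaging over signs}

In this and the next subsection, $h$ is any function with $|h|\le1$ and $\int h\,d\mu=0$, and $\mu_t:=(1+th)\mu$ for $|t|\le\frac12$. Lemma \ref{lem:apriori} holds for $\mu_t$ with a larger constant.

Let $x^*$ denote the vector $x$ with its coordinates multiplied by fresh independent random signs, and let $\E^*$ average over these signs only. Expanding the determinant, as for the Godsil--Gutman estimator \cite{GG}, gives
\begin{equation}\label{eq:F}
F_V:=\ln\E^*\Gram(P_Vx_1^*,\dots,P_Vx_d^*)=\ln\sum_\sigma c_\sigma\exp\Big(\sum_{i=1}^d\zeta_{i\sigma(i)}\Big).
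\end{equation}
Here $\zeta_{ij}=\ln x_{ij}^2$, the sum runs over all injections $\sigma:\{1,\dots,d\}\to\{1,\dots,n\}$, and $c_\sigma=\Gram(P_Ve_{\sigma(1)},\dots,P_Ve_{\sigma(d)})\ge0$. Put $\widetilde\Phi_V(\nu):=\frac1d\E_\nu F_V$.

\begin{lemma}\label{lem:convex}
For $|t|\le\frac12$ we have $\frac{d^2}{dt^2}\widetilde\Phi_V(\mu_t)\ge-CL\ln n$.
\end{lemma}

\begin{proof}
Consider one row $x\sim\mu$, with $\zeta_j=\ln x_j^2$. Put
\begin{align*}
h_j&:=\E[h\mid\zeta_1,\dots,\zeta_j]-\E[h\mid\zeta_1,\dots,\zeta_{j-1}],\\
b_j&:=\frac1{\rho(\zeta_j)}\int_{\zeta_j}^\infty h_j(\zeta_1,\dots,\zeta_{j-1},y)\rho(y)\,dy .
\end{align*}
Since $|h_j|\le2$ and $h_j$ has mean zero in its last variable, \eqref{eq:lc} gives $|b_j|\le CL$. For every smooth Lipschitz function $H$ of $\zeta_1,\dots,\zeta_n$, integration by parts gives
\begin{equation}\label{eq:ibp}
\int hH\,d\mu=\int\sum_jb_j\,\partial_jH\,d\mu=\int\sum_j\frac{b_j}{1+th}\,\partial_jH\,d\mu_t .
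\end{equation}

Given the rows, choose $\sigma$ with probability proportional to its term in \eqref{eq:F}. The Hessian of $F_V$ in the variables $\zeta_{ij}$ is the covariance matrix of the indicators of the events $\sigma(i)=j$. Put $Y_i:=b_{\sigma(i)}(x_i)/(1+th(x_i))$. Applying \eqref{eq:ibp} in the first two rows, we get
\[
\frac{d^2}{dt^2}\widetilde\Phi_V(\mu_t)=(d-1)\,\E_{\mu_t}\Cov_\sigma(Y_1,Y_2)\ge-\E_{\mu_t}\Var_\sigma Y_1 .
\]
The inequality holds because $\Var_\sigma\sum_iY_i\ge0$ and the rows are exchangeable.

With $\pi_j:=\Pro_\sigma(\sigma(1)=j)$ we have $\Var_\sigma Y_1\le CL^2\sum_j\pi_j(1-\pi_j)$ and $\pi_j(1-\pi_j)=\partial\pi_j/\partial\zeta_{1j}$. We bound the law of the first row by $\frac32\mu$ and integrate by parts again. Since $\sum_j\pi_j=1$,
\[
\E_{\mu_t}\sum_j\pi_j(1-\pi_j)\le\frac32\,\E_\mu\max_j\Big|\frac{\rho'}\rho(\zeta_{1j})\Big|\le\frac{C\ln n}L .
\]
For the last step, note that $(\rho'/\rho)(\zeta)=(1-pW)/2$. As $p\le1$, this is a centered log-concave variable of variance $p/4\le2/L^2$.
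\end{proof}

To compare $\Phi_V$ with $\widetilde\Phi_V$ we need a decoupling estimate. It says that if two independent rows are nearly orthogonal for a quadratic form, then the signs within one row hardly matter.

\begin{lemma}\label{lem:decouple}
Let $N\ne0$ be positive semidefinite and let $x,y\sim\mu$ be independent. Then
\[
\E\Big|\ln\frac{x^TNx}{D_N(x)}\Big|\le C\,\omega(N)^{1/6}\ln n,\qquad\text{where }\ \omega(N):=\E\frac{(x^TNy)^2}{(x^TNx)(y^TNy)}.
\]
\end{lemma}

\begin{proof}
Discard the indices with $N_{jj}=0$. Put $D=D_N(x)$, $T_j=N_{jj}x_j^2$, $\pi_j=T_j/D$ and $r_{jl}=N_{jl}^2/(N_{jj}N_{ll})\le1$. Averaging over signs gives
\[
\E\Big(\frac{x^TNx}D-1\Big)^2=2\sum_{j\ne l}r_{jl}\,\E[\pi_j\pi_l].
\]
Given the moduli of the coordinates, the Cauchy--Schwarz inequality bounds the mean of the fraction defining $\omega(N)$ from below by $(\E^*|x^{*T}Ny^*|)^2/(D_N(x)D_N(y))$. The $L^1$ and $L^2$ norms of a bilinear form in random signs are comparable. Therefore
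\[
\omega(N)\ge c\sum_{j,l}r_{jl}\,\E\pi_j\,\E\pi_l .
\]

For $0<\delta<1$ choose $s$ with $\Pro(D\le s)=\delta$. On $\{D>s\}$ we have $\pi_j\le\min\{1,T_j/s\}$, and these upper bounds are independent. On the other hand,
\[
\E\pi_j\ge\Pro(D-T_j\le s)\,\E\frac{T_j}{T_j+s}\ge\frac\delta2\,\E\min\{1,T_j/s\}.
\]
Hence $\E(x^TNx/D-1)^2\le2\delta+C\delta^{-2}\omega(N)$, which is at most $C\omega(N)^{1/3}$ for $\delta=\frac12\omega(N)^{1/3}$. To finish, use $|\ln z|\le2|z-1|$ when $z=x^TNx/D\ge\frac12$. On the complementary event use the Cauchy--Schwarz inequality and Lemma \ref{lem:apriori}.
\end{proof}

The next proof uses stable polynomials in the manner of \cite{MSS}. Its telescoping step resembles the pinning argument of \cite{Montanari}. A polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. We need three facts from \cite[Section 2]{Wagner}. The polynomial $\det(I+\sum_iz_iB_i)$ is stable if the $B_i$ are positive semidefinite. Differentiating, or setting a variable to zero, gives a stable polynomial or zero. A stable real polynomial in one variable has only real roots.

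\begin{lemma}\label{lem:compare}
If $d\ge n^{3/4}$ and $|t|\le\frac12$, then $|\Phi_V(\mu_t)-\widetilde\Phi_V(\mu_t)|\le CLn^{-1/12}\ln^2n$.
\end{lemma}

\begin{proof}
For $i+j\le d$ let
\[
\mathcal G:=\Gram(P_Vx_1,\dots,P_Vx_i,P_Vx_{i+1}^*,\dots,P_Vx_{i+j}^*),\qquad H(i,j):=\E_{\mu_t}\ln\E^*\mathcal G .
\]
We must estimate $\frac1d|H(d,0)-H(0,d)|$. Let $\Pi$ project onto the orthogonal complement in $V$ of the vectors in $\mathcal G$, and put
\[
N=N^{i,j}:=\E^*[\mathcal G\,\Pi]/\E^*\mathcal G .
\]
This matrix is positive semidefinite with trace $d-i-j$. Adding a row $x$ multiplies $\E^*\mathcal G$ by $x^TNx$, and adding a row $x^*$ multiplies it by $D_N(x)$. By Lemma \ref{lem:apriori}, $H$ changes by at most $CL\ln n$ when $i$ or $j$ increases by one. By Lemma \ref{lem:decouple}, with $\omega_{i,j}:=\E_{\mu_t}\omega(N^{i,j})$,
\begin{equation}\label{eq:swap}
|H(i+1,j)-H(i,j+1)|\le C\omega_{i,j}^{1/6}\ln n .
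\end{equation}

Let $i+j\le d-2$, and let $\Omega(x,y)$ be the factor by which $\E^*\mathcal G$ is multiplied when two rows $x,y$ are added. We claim that
\begin{equation}\label{eq:rayleigh}
\Omega(x,y)\le(x^TNx)(y^TNy)-(x^TNy)^2 .
\end{equation}
We may assume $x,y\in V$. Let $B_k=\E^*v_kv_k^T$, where $v_k$ is the $k$th vector in $\mathcal G$. The coefficient of $z_1\cdots z_r$ in $\det(I+\sum_{k\le r}z_kv_kv_k^T)$ is $\Gram(v_1,\dots,v_r)$, and it is multilinear in the matrices $v_kv_k^T$. So if we differentiate
\[
\det\Big(I+\sum_kz_kB_k+u\,xx^T+w\,yy^T\Big)
\]
once in each $z_k$ at $z=0$ and divide by $\E^*\mathcal G$, we obtain the stable polynomial
\[
1+u\,x^TNx+w\,y^TNy+uw\,\Omega(x,y).
\]
Suppose that $x^TNx$ and $y^TNy$ are positive, and substitute $u=s\,y^TNy$ and $w=s\,x^TNx$. The resulting polynomial in $s$ has only real roots, so $\Omega(x,y)\le(x^TNx)(y^TNy)$. By continuity this holds for all $x,y$. Finally, $\Omega(x,y-cx)=\Omega(x,y)$ for all real $c$, and minimizing over $c$ proves \eqref{eq:rayleigh}.

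As $\mu_t\ge\mu/2$, inequality \eqref{eq:rayleigh} yields
\[
H(i+2,j)-2H(i+1,j)+H(i,j)\le-\omega_{i,j}/4 .
\]
The left side telescopes in $i$, so $\sum_{i+j\le d-2}\omega_{i,j}\le CdL\ln n$. Hence there is an $r$ with $d-\sqrt n\le r\le d-2$ and $\sum_{i+j=r}\omega_{i,j}\le CdLn^{-1/2}\ln n$. We pass from $(d,0)$ to $(r+1,0)$, then by \eqref{eq:swap} to $(0,r+1)$, and then to $(0,d)$. By H\"older's inequality,
\[
|H(d,0)-H(0,d)|\le C\sqrt n\,L\ln n+Cd\,(Ln^{-1/2}\ln n)^{1/6}\ln n .
\]
Since $L\ge1$ and $d\ge n^{3/4}$, the lemma follows.
\end{proof}

\subsection{Stability of the conditional variances}

\begin{lemma}\label{lem:stable}
If $\dim V=\dim V'=d\ge n^{3/4}$ and $\dim(V\cap V')\ge d-n^{2/3}$, then
\[
\big|\|\phi_V\|_2^2-\|\phi_{V'}\|_2^2\big|\le CL^2n^{-1/50}.
\]
\end{lemma}

\begin{proof}
First let $V_0\subset V$ be a hyperplane with unit normal $e\in V$. Let $f^{(i)}$ be $f_{V_0}$ evaluated at all rows except $x_i$. Projections decrease Gram determinants, and we can expand a determinant along the coordinate $e$. So, for a unit vector $u$ independent of $x_d$,
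\[
f^{(d)}+\ln\langle u,x_d\rangle^2\le f_V\le2\ln d+\max_i\ln\langle e,x_i\rangle^2+\max_if^{(i)} .
\]
For $i<d$ we have $f^{(i)}-f^{(d)}=\ln\langle u_i,x_d\rangle^2-\ln\langle u_i,x_i\rangle^2$, with a unit vector $u_i$ independent of $x_i$ and $x_d$. Lemma \ref{lem:apriori} and a union bound give $|\E_{\mu_t}f_V-\E_{\mu_t}f_{V_0}|\le CL\ln n$. Descending from $V$ and from $V'$ to $V\cap V'$, we find
\begin{equation}\label{eq:lip}
|\Phi_V(\mu_t)-\Phi_{V'}(\mu_t)|\le CLn^{-1/12}\ln n,\qquad |t|\le\tfrac12 .
\end{equation}

Now take $t=n^{-1/24}$. By Lemma \ref{lem:concave},
\[
\frac{\Phi_V(\mu_t)-\Phi_V(\mu)}t\le\int\phi_Vh\,d\mu\le\frac{\Phi_V(\mu)-\Phi_V(\mu_{-t})}t .
\]
By Lemmas \ref{lem:convex} and \ref{lem:compare}, the two outer terms differ by at most $CLn^{-1/24}\ln^2n$. The same is true for $V'$. Together with \eqref{eq:lip} this gives
\[
\Big|\int(\phi_V-\phi_{V'})h\,d\mu\Big|\le CLn^{-1/24}\ln^2n .
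\]
Choosing for $2h$ the centered sign of $\phi_V-\phi_{V'}$, we get a bound of the same form for $\|\phi_V-\phi_{V'}\|_1$. The claim follows from \eqref{eq:four} and
\[
\big|\|\phi_V\|_2^2-\|\phi_{V'}\|_2^2\big|\le\|\phi_V-\phi_{V'}\|_1^{1/2}\,\big\||\phi_V|+|\phi_{V'}|\big\|_3^{3/2}.\qedhere
\]
\end{proof}

\subsection{A lower bound for the variance}

Only this step uses the value of $\lambda_1$. It compares $\mu$ with a perturbed law, in the spirit of \cite{Chatterjee}.

\begin{lemma}\label{lem:lower}
If $p\ln n\to\lambda\le\lambda_1$, then $\Var f\ge L^2n^{1-o(1)}$.
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_{\R^n}$ and $\phi=\phi_{\R^n}$. Neither $\phi$ nor differences of $\Phi$ depend on the scaling of $\xi$. So we may take $\xi=e^{Y/2}U$, where $U$ is uniform on $[-1,1]$, $Y=\frac2p\ln(pW')$, and $W'$ is an independent gamma variable with shape $1+1/p$.

Let $I(u)=u-\ln(1+u)$ and $b_n=\sqrt{(\ln n)/p}$. For $s>0$ define $u_s>0$ by $I(u_s)=sp\ln n$, and put $y_s=\frac2p\ln(1+u_s)$. Then $y_s/b_n$ tends to a continuous, strictly increasing function $\eta(s)$, which is $\sqrt{8s}$ if $\lambda=0$. The density of $pW'$ at $1+u$ is $(1+o(1))(2\pi p)^{-1/2}e^{-I(u)/p}$, and $I'(u_s)$ is of order $\sqrt{p\ln n}$. Hence, for fixed $s$,
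\begin{equation}\label{eq:tail}
\Pro(Y>y_s)=n^{-s+o(1)},\qquad\text{while}\qquad \E|Y|\le CL=o(b_n).
\end{equation}

For $0<u\le2$, Hadamard's and Jensen's inequalities give
\[
\Phi(\mu)\le\E\ln\sum_{j=1}^ne^{Y_j}\le\frac2u\ln\big(n\,\E e^{uY/2}\big).
\]
Moreover,
\[
\ln\E e^{uY/2}=\int_0^{u/p}\big(\ln p+\psi(1+\tfrac1p+z)\big)\,dz\le\frac{(1+u)\ln(1+u)-u}p+u .
\]
For $u=u_1$ these bounds combine to $y_1+2$. Since $I(2)=\lambda_1\ge\lambda$, we have $u_1\le2+o(1)$. Taking $u=\min\{u_1,2\}$, we obtain $\Phi(\mu)\le(\eta(1)+o(1))b_n$.

Fix $\varepsilon>0$. Let $\nu$ be the law of a row in which one uniformly chosen coordinate is conditioned on $Y>y_{1+\varepsilon}$. Its density has the form $\frac1n\sum_jg(x_j)$, where $\E g(\xi)=1$ and $0\le g\le n^{1+\varepsilon+o(1)}$. So this density has variance at most $n^{\varepsilon+o(1)}$ under $\mu$.

For real $z,z'$ we have $\E\ln(zU+z')^2\ge\E\ln(zU)^2=\ln z^2-2$. Condition on the $Y_{ij}$, and apply this successively to the entries along a permutation $\sigma$. It shows that the conditional mean of $f$ is at least $\sum_iY_{i\sigma(i)}-2n$. Choose $\sigma$ greedily: each row takes its largest $Y_{ij}$ among the unused columns. When $k$ columns are unused, the conditioned coordinate is available with probability $k/n$. Otherwise the row receives the maximum of $k$ copies of $Y$. By \eqref{eq:tail}, this maximum has mean at least $(\eta(1)-o(1))b_n$ for $k\ge n/\ln n$, and at least $-o(b_n)$ for all $k$. Thus
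\[
\Phi(\nu)\ge\big(\tfrac12\eta(1+\varepsilon)+\tfrac12\eta(1)-o(1)\big)b_n\ge\Phi(\mu)+L .
\]
Lemma \ref{lem:concave} now gives $L\le\int\phi\,d\nu\le\|\phi\|_2\,n^{\varepsilon/2+o(1)}$. Finally, $\Var f\ge n\|\phi\|_2^2$, because $\sum_i\phi(G_i)$ is an orthogonal projection of $f-\E f$. As $\varepsilon$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Conclusion}

By \eqref{eq:doob} and \eqref{eq:four}, $\Var f\le CL^2n\ln^2n$. With Lemma \ref{lem:lower} and $L^2\sim4/p$, this gives $\Var f=n^{1+o(1)}/p$.

The conditional variances in \eqref{eq:doob} are $v_d=\|\phi_{V_d}\|_2^2\le CL^2\ln^2n$. Let $d\ge n^{3/4}$, and restrict to linearly independent $G_1,\dots,G_{n-d}$. By Lemma \ref{lem:stable}, changing at most $n^{2/3}$ of these rows changes $v_d$ by at most $CL^2n^{-1/50}$. In a product of at most $n$ probability spaces, the points within Hamming distance $r$ of a set of measure at least $\frac12$ have measure at least $1-2e^{-r^2/n}$ \cite[Proposition 2.1.1]{Talagrand}. Applying this to the sets where $v_d$ is at most, respectively at least, its median gives $\sqrt{\Var v_d}\le CL^2n^{-1/50}$. Using the trivial bound for $d<n^{3/4}$, we get
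\[
\E\Big|\sum_{d=1}^nv_d-\Var f\Big|\le CL^2n^{49/50}=o(\Var f).
\]
The fourth moments of the increments sum to at most $CL^4n\ln^4n=o((\Var f)^2)$. The martingale central limit theorem completes the proof.\hfill$\Box$

\section{Proof of Proposition \ref{prop:large}}\label{sec:large}

We return to the scaling $\E\xi^2=1$. Constants may now depend on the number $\gamma$ from Lemma \ref{lem:laplace}. Put
\[
k_0:=\lceil n^\gamma\rceil,\qquad \varepsilon:=n^{2\gamma}\tau\le n^{-28\gamma},\qquad \delta_k:=\frac\varepsilon k+\frac1{k^2}.
\]
Call an event \emph{negligible} if its probability is $O(n^{-A})$ for every $A$. The variables below have moments that are at most polynomial in $n$, so negligible events can be discarded in expectations. We have $L^2+|\E\zeta|=O(\ln n)$. So, by Lemma \ref{lem:apriori}, $|\ln x^TPx|\le\ln^3n$ outside a negligible event, for $x\sim\mu$ and any given orthogonal projection $P\ne0$.

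\subsection{The distance from a row to a subspace}

\begin{lemma}\label{lem:step}
Let $P$ be an orthogonal projection of rank $k\ge k_0$ with $w_j:=nP_{jj}/k\le4$ for all $j$. Let $v$ be a unit vector with $v_j^2\le4k/n$ for all $j$. For $x\sim\mu$ put $\ell:=\ln(x^TPx/k)$ and $R:=\langle x,v\rangle^2/x^TPx$. Then, uniformly in $P$ and $v$,
\begin{align}
\E\ln(1+R)&=\frac1k+O(\delta_k),\qquad \E\ln^2(1+R)=O(\delta_k),\label{eq:a}\\
\E\ell&=-\frac1k+O\Big(\varepsilon+\frac{n^{-\gamma/3}}k\Big),\label{eq:b}\\
\Var\ell&=(1+o(1))\Big(\frac2k+q\Big)+O\Big(\frac1n+\frac qn\sum_j|w_j-1|\Big),\label{eq:c}\\
\E(\ell-\E\ell)^4&=O\Big(\tau+\frac{n^{-\gamma/3}}k\Big).\label{eq:d}
\end{align}
\end{lemma}

\begin{proof}
\emph{Truncation.} Let $B:=\{j:x_j^2>n^{1-\gamma}\}$, and let $y$ be $x$ with the coordinates in $B$ set to zero. The definition of $\tau$ gives
\[
\E|B|\le\varepsilon,\qquad 1-\varepsilon\le\E y_j^2\le1,\qquad \E y_j^4\le n\tau,\qquad \E y_j^6\le n^2\tau .
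\]
In particular, $\Pro(|B|\ge r)\le\varepsilon^r$ and $\E[x_j^2;B\ne\emptyset]\le2\varepsilon$. Put $S:=\langle y,v\rangle$ and $U:=y^TPy/k-1=U'+U''$, where
\[
U':=\frac1n\sum_jw_jy_j^2-1,\qquad U'':=\frac1k\sum_{j\ne l}P_{jl}y_jy_l .
\]
Expanding and using symmetry, we find
\begin{gather*}
\E U=O(\varepsilon),\qquad \E U'^2=O(\tau),\qquad \E U''^2=\frac2k+O\Big(\frac1n+\frac\varepsilon k\Big),\\
\E S^2=1+O(\varepsilon),\qquad \E S^4=O(1+k\tau),\\
\E S^2U=O(\varepsilon+1/k),\qquad \E S^2U'^2=O(\tau).
\end{gather*}
Given the moduli, $S$ and $U''$ are polynomials of degree at most two in the signs, so their $L^4$ and $L^2$ norms are comparable. Hence
\[
\E S^2U''^2\le\frac C{k^2}\,\E\Big[\sum_iv_i^2y_i^2\sum_{j\ne l}P_{jl}^2y_j^2y_l^2\Big]=O(1/k).
\]

\emph{Concentration.} We claim that, outside a negligible event,
\begin{equation}\label{eq:conc}
|U'|+|U''|\le n^{-\gamma/3}\qquad\text{and}\qquad x^TPx\ge k/8 .
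\end{equation}
Bernstein's inequality gives $|U'|\le n^{-\gamma/2}$. The sum $\sum_lP_{jl}^2y_l^2$ has mean at most $P_{jj}$, and its terms are at most $4kn^{-\gamma}P_{jj}$. So, outside a negligible event, it is at most $kn^{-\gamma}P_{jj}\ln^2n$ for every $j$. The matrix $M=(P_{jl}|y_jy_l|/k)_{j,l}$ then satisfies $\|M\|_{\rm HS}^2\le2n^{-\gamma}\ln^2n$.

By the Hanson--Wright inequality \cite{RV}, a quadratic form with matrix $M$ in independent, centered, uniformly bounded variables deviates from its mean by more than $s\|M\|_{\rm HS}$ with probability at most $Ce^{-cs}$. This bounds $U''$. Now condition on all moduli and on $x-y$, and let $y'$ be a conditionally independent copy of $y$. By the triangle inequality, conditionally,
\[
\Pro(\|Px\|_2^2<k/8)^2\le\Pro(\|P(y-y')\|_2^2<k/2).
\]
The conditional mean of $\|P(y-y')\|_2^2$ is $2k(1+U')$, so the Hanson--Wright inequality applies again. This proves \eqref{eq:conc}.

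\emph{Proof of \eqref{eq:a} and \eqref{eq:b}.} By \eqref{eq:conc}, both $\ln(1+R)$ and its square are at most $8\langle x,v\rangle^2/k$, and $|\ell|\le\ln8+x^TPx/k$. So the event $B\ne\emptyset$ contributes $O(\varepsilon/k)$ to \eqref{eq:a} and $O(\varepsilon)$ to \eqref{eq:b}. The same is true with $y$ in place of $x$, so we may replace $x$ by $y$. Then
\begin{align*}
\ln(1+R)&=\frac{S^2}k\big(1-U+O(U^2)\big)+O\Big(\frac{S^4}{k^2}\Big),\\
\ell&=U-\tfrac12U^2\big(1+O(n^{-\gamma/3})\big),
\end{align*}
and $\ln^2(1+R)\le CS^4/k^2$. The moment estimates give both claims.

\emph{Proof of \eqref{eq:c} and \eqref{eq:d}.} Put $t_j=w_jx_j^2/n$, and define $\mathcal E$ by
\[
\ell=U+\sum_{j\in B}\ln(1+t_j)+\mathcal E .
\]
Outside a negligible event, $|B|\le\ln n$ and so $|\mathcal E|\le\ln^5n$. We distinguish three cases.

If $B=\emptyset$, then $|\mathcal E|\le n^{-\gamma/3}|U|$. If $B=\{j\}$, then
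\[
x^TPx/k=1+t_j+U\pm2\sqrt{t_j/k}\,S_j,\qquad S_j:=\langle y,Pe_j\rangle/\|Pe_j\|_2,
\]
with $S_j=0$ if $Pe_j=0$. Since $2\sqrt{t_j}\le1+t_j$, we get $|\mathcal E|\le C(|U|+|S_j|/\sqrt k)\ln^5n$. Conditioning on $j\in B$ merely sets $y_j=0$, so the bracket has conditional second moment $O(\tau+1/k)$. The probabilities of the events $j\in B$ add up to at most $\varepsilon$. Finally, $\Pro(|B|\ge2)\le\varepsilon^2\le n^{-\gamma}\tau$. Altogether,
\[
\E\mathcal E^2+\E\mathcal E^4=O\big(n^{-\gamma/2}(\tau+1/k)\big).
\]
As $\tau\le n^{o(1)}q$, it suffices to prove \eqref{eq:c} and \eqref{eq:d} for $\ell-\mathcal E$.

We have $\ell-\mathcal E=U''+\sum_j\chi_j-1$, where $\chi_j=\ln(1+t_j)$ for $j\in B$ and $\chi_j=t_j$ otherwise. The $\chi_j$ are independent, and they are uncorrelated with $U''$. They satisfy $\chi_j=(1+O(n^{-\gamma}))\ln(1+t_j)$ and $\E\chi_j\le4/n$. Since $\ln(1+wt)$ lies between $\ln(1+t)$ and $w\ln(1+t)$, we obtain \eqref{eq:c}. Moreover, $\sum_j\E(\chi_j^2+\chi_j^4)=O(\tau)$, and $\E U''^4=O(n^{-2\gamma/3}/k)$ by \eqref{eq:conc}. This gives \eqref{eq:d}.
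\end{proof}

\begin{lemma}\label{lem:smallk}
Let $P$ be an orthogonal projection of rank $1\le k<k_0$ with $\max_jP_{jj}\le2k_0/n$. Let $x\sim\mu$, and let $g$ be a standard Gaussian vector. Then
\[
\E\ln^r(x^TPx)-\E\ln^r(g^TPg)=O(n^{-2\gamma}),\qquad r=1,2,3,4 .
\]
\end{lemma}

\begin{proof}
Let $\eta=n^{-6\gamma}$ and $b=2k_0/(n\eta^2)$. Let $H(x)$ be either $\ln^r(x^TPx+\eta^2)$ or $\eta/(x^TPx+\eta)$. Then $|\partial_j^2H|\le Cb\ln^4n$ and $|\partial_j^4H|\le Cb^2\ln^4n$. Following Lindeberg, replace the coordinates of $x$ by those of $g$ one at a time. The first three moments agree, so
\begin{align*}
|\E H(x)-\E H(g)|&\le Cn\big(\E\min\{b\xi^2,b^2\xi^4\}+b^2\big)\ln^4n\\
&\le C(nb)^2\tau\ln^4n=O(n^{-3\gamma}).
\end{align*}
The second choice of $H$ shows that $\Pro(x^TPx\le\eta)=O(n^{-3\gamma})$, and the same bound holds for $g$. If $x^TPx>\eta$, adding $\eta^2$ changes the logarithm by at most $\eta$. So removing $\eta^2$ from the first choice of $H$ costs $O(n^{-3\gamma}\ln^{12}n)$.
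\end{proof}

\subsection{The method of perpendiculars}

Let $P_k$ project onto the orthogonal complement of $G_1,\dots,G_{n-k}$. With $\Psi(P):=\int\ln(x^TPx)\,d\mu(x)$, we have
\[
f=\sum_{k=1}^n\Delta_k+\sum_{k=1}^n\Psi(P_k),\qquad \Delta_k:=\ln\|P_kG_{n-k+1}\|_2^2-\Psi(P_k).
\]
The $\Delta_k$ are martingale differences as $k$ decreases.

\begin{lemma}\label{lem:flat}
Outside a negligible event, $w_{k,j}:=n(P_k)_{jj}/k\le1+O(n^{-\gamma/3})$ for all $k\ge k_0$ and all $j$.
\end{lemma}

\begin{proof}
We have $w_{n,j}=1$. Let $k$ decrease to $k_0$, and stop when some $w_{k,j}$ exceeds $2$. Put $v=P_{k+1}e_j/\|P_{k+1}e_j\|_2$, $P=P_{k+1}-vv^T$ and $x=G_{n-k}$. Before stopping, Lemma \ref{lem:step} applies to these, and
\[
\ln w_{k,j}-\ln w_{k+1,j}=\ln(1+1/k)-\ln(1+R).
\]
This increment is at most $1/k\le n^{-\gamma}$. By \eqref{eq:a}, its conditional mean and variance are $O(\delta_k)$, and $\sum_{k_0\le k\le n}\delta_k=O(n^{-\gamma})$.

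Freedman's inequality \cite{Freedman} says that a martingale started at zero, with increments bounded above by $b$ and total conditional variance at most $\sigma^2$, reaches the level $s$ with probability at most $\exp(-s^2/(2\sigma^2+2bs))$. Take $s=n^{-\gamma/3}$ and a union bound over $j$. Outside a negligible event the claimed bound holds up to and including the stopping time, so we do not stop before $k_0$.
\end{proof}

\subsection{Conclusion}

Since $\sum_jw_{k,j}=n$, Lemma \ref{lem:flat} gives $\frac1n\sum_j|w_{k,j}-1|=o(1)$ for $k\ge k_0$. For $k<k_0$ it gives $(P_k)_{jj}\le(P_{k_0})_{jj}\le2k_0/n$, so Lemma \ref{lem:smallk} applies. For $P$ of rank $k$, the variable $\ln(g^TPg/k)$ has mean $-1/k+O(k^{-2})$, variance $2/k+O(k^{-2})$ and fourth central moment $O(k^{-2})$.

By \eqref{eq:c}, the conditional variances of the $\Delta_k$ therefore sum to $(1+o(1))s_n^2$ outside a negligible event. By \eqref{eq:d}, their fourth moments sum to $O(n\tau+1)=o(s_n^4)$. Hence $\sum_k\Delta_k/s_n\overset{d}{\longrightarrow}Z$, and its variance tends to one.

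It remains to show that $\sum_k\Psi(P_k)$ has variance $o(s_n^2)$. By \eqref{eq:b} and Lemma \ref{lem:smallk}, the sum over $k\le\sqrt n$ has standard deviation $O(1+\varepsilon\sqrt n)$. Let $\sqrt n<k<n$, and let $P^{(i)}=P_k+vv^T$ be the projection obtained by omitting the row $G_i$, $i\le n-k$. It has the same law as $P_{k+1}$. By Lemma \ref{lem:flat} and \eqref{eq:a}, outside a negligible event,
\[
\Psi(P_k)=\Psi(P^{(i)})-1/k+O(\delta_k).
\]
As $P^{(i)}$ does not depend on $G_i$, the Efron--Stein inequality gives
\[
\Var\Psi(P_k)\le\sum_{i}\E\big(\Psi(P_k)-\Psi(P^{(i)})+1/k\big)^2\le Cn\delta_k^2 .
\]
Adding the standard deviations and using Lemma \ref{lem:laplace}, we arrive at
\[
\Big(\Var\sum_k\Psi(P_k)\Big)^{1/2}=O(1+\varepsilon\sqrt n\ln n)=O(1+n^{-\gamma}\sqrt{n\tau})=o(s_n).
\]
This completes the proof.\hfill$\Box$

\section{Proof of Corollary \ref{cor:assign} and Corollary \ref{cor:classical}}\label{sec:cor}

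\subsection{Proof of Corollary \ref{cor:assign}}

Fix $n$ and let $p\to0$, so that $L\to\infty$. Let $\zeta_{ij}$ be the logarithms of the squared entries of the matrix. Randomize the signs of one row at a time, as in the proof of Lemma \ref{lem:compare}. This writes $f-F_{\R^n}$ as a sum of $n$ terms $\ln(x^TNx/D_N(x))$, each with $x$ independent of $N$. By Lemma \ref{lem:apriori} and \eqref{eq:F}, uniformly in $p$,
\[
\Big\|f-\max_\sigma\sum_i\zeta_{i\sigma(i)}\Big\|_2\le Cn\ln n .
\]
The variable $(\zeta-\E\zeta)/L$ converges to $Z$ in distribution and, by \eqref{eq:lc}, with all moments. So the standardization of $f$ converges in distribution to that of $M_n$, and
\[
\KS\Big(\frac{M_n-\E M_n}{\sqrt{\Var M_n}},Z\Big)\le\sup_p\ \KS\Big(\frac{f-\E f}{\sqrt{\Var f}},Z\Big).
\]
We showed in Section \ref{sec:red} that the right side tends to zero as $n\to\infty$.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:classical}}

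Passing to subsequences, assume that $p\ln n\to\lambda$. By Theorem \ref{thm:clt} and the convergence of types theorem, the stated convergence holds if and only if the numerator has variance $(\frac12+o(1))\ln n$ and mean $o(\sqrt{\ln n})$. If $\lambda<\infty$, then the variance and $\beta^{1/p}$ both exceed a positive power of $n$, so both conditions in the corollary fail.

Let $\lambda=\infty$. Every moment of $\xi$ is at most $n^{o(1)}$, so the event $B\ne\emptyset$ in the proof of Lemma \ref{lem:step} is negligible. The expansion of $\ell$ given there becomes
\[
\E\ell=-\frac12\big(1+O(n^{-\gamma/3})\big)\Big(\frac2k+\frac{\kappa(p)-3}{n^2}\sum_jw_j^2\Big)+O(n^{-2}).
\]
Summing over $k$, with Lemmas \ref{lem:smallk} and \ref{lem:flat}, we obtain
\[
\E f=\ln(n-1)!-\big(\tfrac12+o(1)\big)\kappa(p)+O(1).
\]
By \eqref{eq:radial}, the numerator has mean $-(\frac14+o(1))\kappa(p)+O(1)$. By Theorem \ref{thm:var}, its variance is equivalent to $\frac12\ln n+\frac14\kappa(p)$. So the convergence holds exactly when $\kappa(p)=o(\sqrt{\ln n})$. This is the claim, because $\kappa(p)\beta^{-1/p}$ is bounded away from $0$ and $\infty$.\hfill$\Box$

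\end{document}
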